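# The Price of Probabilistic Guarantees in Mixing POMDPs with Discounted-sum Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

In expectation optimization with probabilistic guarantees (EOPG), an agent maximizes its expected payoff in a POMDP while keeping the probability of missing a threshold below a risk bound. We ask how much expected payoff such a guarantee costs. Let $H$ be the effective horizon, and let the risk bound be $1+\eta$ times the least achievable risk. We show that in mixing POMDPs with observable rewards the cost is $O(\sqrt{H\log(1/\eta)})$ for $\eta\le 1/2$, out of a payoff range of $H$. The bound holds for every threshold, even when the least risk is exponentially small in $H$, and a deterministic policy attains it. We give a matching lower bound and show that the $\sqrt H$ term decays polynomially in $\eta$ for large $\eta$. The cost can be linear in $H$ if rewards are hidden, if the policy ignores its accumulated payoff, or if actions can change which transitions are possible.

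## 1 Introduction

*POMDPs and Probabilistic Guarantees.* A policy in a partially observable Markov decision process (POMDP) can be judged by its expected payoff. It can also be judged by its *risk*, the probability that the payoff falls below a threshold $\tau$. Chatterjee et al. [2018] combined the two criteria in the EOPG problem: maximize the expectation among policies of risk at most $\alpha$. In their experiments, the expectation tends to fall as $\alpha$ is lowered towards the least achievable risk $\alpha^*$.

*The Price of a Guarantee.* We ask how far it can fall. The *price* of a guarantee is the difference between the unconstrained optimum and the EOPG optimum. With rewards in $[0,1]$ and effective horizon $H$, the price is at most $H$. A single irreversible choice between a safe region and a lucrative one can make it linear in $H$. The question is therefore about models in which nothing is irreversible.

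*Concentration Bounds and Drawback.* In such models payoffs concentrate, and Azuma's inequality bounds the price by $O(\sqrt{H\log(1/(\alpha-\alpha^*))})$. However, for a threshold at a fixed fraction of the optimal expectation, $\alpha^*$ is exponentially small in $H$. For $\alpha=2\alpha^*$ the bound is then $O(H)$ at best, which says nothing.

*Motivating Examples.* We study *mixing* POMDPs (Definition 2). In these models, actions determine rewards and the odds of each transition, but cannot make a transition impossible.

- *Navigation.* A robot patrols a connected grid. Under every command it may stay in place or slip to any neighbouring cell.
- *Queueing.* A controller pays for a service rate in a finite queue. At every rate, the queue may grow, shrink or keep its length.

In both cases one may want a very poor outcome to be almost as unlikely as any policy can make it.

*Previous Results.* Two lines of work are closest to ours.

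1. *Worst-case guarantees.* For mean payoff in fully observable models, Bruyère et al. [2014] alternate between an expectation-optimal and a worst-case-optimal strategy. In suitable end components, this meets a strict worst-case bound at an arbitrarily small cost in expectation. The idea of switching is theirs. Their argument uses a margin in the threshold that is linear in time, whereas we leave the threshold unchanged.
2. *Large-deviations control.* The optimal exponential decay rate of the risk has been computed in investment models [Hata et al., 2010; Pham, 2014]. These results concern the risk alone, and determine it up to a factor $e^{o(H)}$.

We know of no earlier sublinear bound on the price that is uniform in the threshold.

*Our Contributions.* Write $\alpha=(1+\eta)\alpha^*$.

1. *Upper bound.* In mixing POMDPs with observable rewards, the price is $O\big(\sqrt{H\log(1+\eta^{-\nu})}+\log H\big)$ for a constant $\nu>0$. This holds for all thresholds and for finite and infinite horizons (Theorem 1).
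2. *Lower bound.* Three-state MDPs attain the first term, up to the value of $\nu$ (Theorem 2). For $\eta\le1/2$, the worst-case price is thus $\Theta(\sqrt{H\log(1/\eta)})$ as $H\to\infty$.
3. *Role of the assumptions.* Hidden rewards, Markov policies and action-dependent supports each allow a linear price, even for exponentially large $\eta$ (Example 1).

Complete proofs are in the appendix.

**Related Works.** The case $\alpha=0$ was introduced by Chatterjee et al. [2017], and the mean-payoff analogue for MDPs was solved by Chatterjee et al. [2015]. Later work develops planning and learning algorithms under such constraints [Brázdil et al., 2020; Kurečka et al., 2025; Lu and Yi, 2026]. Protecting a baseline while competing with the best policy also appears in online learning [Even-Dar et al., 2008], where the protection is an additive bound on payoff. Our forgetting condition uses the subrectangular matrices of Kaijser [1975]. Bounds like Lemma 1(a) are known under similar conditions [Platzman, 1980; Xiong et al., 2022], and the use of Hilbert's metric to prove forgetting is standard [Atar and Zeitouni, 1997].

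## 2 Preliminaries

We write $t\wedge H=\min\{t,H\}$. Logarithms are natural unless a base is shown.

**Definition 1 (POMDPs).** A POMDP consists of finite sets $S,\mathcal A,\mathcal Z$ of states, actions and observations, transition probabilities $\delta(s'|s,a)$, observation probabilities $\mathcal O(o|s')$, rewards $r(s,a)\in[0,1]$ and an initial belief $\lambda$.

**Plays & Histories.** A play is a sequence $s_0a_1s_1a_2\ldots$ of states and actions. A history $h=a_1o_1\ldots a_no_n$ of length $n$ is a sequence of actions and observations that can occur. Its belief $b_h$ is the conditional distribution of $s_n$, and its *support* is that of $b_h$. The empty history is $h_0$. A policy maps histories to distributions over actions.

**Discounted Payoff.** Fix $\gamma\in(0,1]$ and $N\in\mathbb N\cup\{\infty\}$, with $\gamma<1$ if $N=\infty$. Let $w_i=\gamma^i$ for $i<N$ and $w_i=0$ otherwise. The payoff and the *effective horizon* are
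$$\mathsf{Disc}=\sum_{i\ge0}w_i\,r(s_i,a_{i+1}),\qquad H=\min\{N,\lceil 1/(1-\gamma)\rceil\}.$$
We have $\sum_{i\ge n}w_i\le H\gamma^n$. If $H\ge3$, then $\gamma^H\ge1/8$.

**Risk and Price.** The risk of a policy $\sigma$ is $\mathbb P^\sigma(\mathsf{Disc}<\tau)$, and $\alpha^*$ is its infimum. Let $\mathit{rVal}(\tau,\alpha)$ be the supremum of $\mathbb E^\sigma[\mathsf{Disc}]$ over policies of risk at most $\alpha$. Define
$$\mathit{price}(\tau,\alpha)=\sup_\sigma\mathbb E^\sigma[\mathsf{Disc}]-\mathit{rVal}(\tau,\alpha).$$

**Observable Rewards.** Following Chatterjee et al. [2018], we assume that all states in the support of a history have the same rewards $r(s,\cdot)$. A history $h$ of length $n$ then determines its accumulated payoff $x(h)=\sum_{i<n}w_ir(s_i,a_{i+1})$.

**Definition 2 (Mixing).** Let $M_{a,o}(s,s')=\delta(s'|s,a)\mathcal O(o|s')$. A POMDP is *$(k,p)$-mixing* if the following hold.

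- (M1) The support of $\delta(\cdot|s,a)$ does not depend on $a$. All nonzero entries of $\lambda$ and of the matrices $M_{a,o}$ are at least $p$.
- (M2) In the graph of possible transitions, there is a path of length exactly $k$ from every state to every state.
- (M3) In every product of $k$ matrices $M_{a,o}$, the nonzero entries form a rectangle $I\times J$, possibly empty.

For suitable $p$, every POMDP with positive transition probabilities is mixing with $k=1$, whatever its observations. Given (M1) and (M2), condition (M3) holds in every MDP, and in every POMDP with positive observation probabilities.

**Three Basic Policies.** Let $V(h)$ be the optimal conditional expectation of $\mathsf{Disc}$ given $h$, and let $U(h)=V(h)-x(h)$. Let $R(h)$ be the least conditional risk given $h$, so that $R(h_0)=\alpha^*$. Bellman's equations read
$$V(h)=\max_a\mathbb E_o[V(hao)],\qquad R(h)=\min_a\mathbb E_o[R(hao)].$$
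The *greedy* policy plays a maximizer in the first equation. The *cautious* policy plays a minimizer in the second. The *myopic* policy maximizes the immediate reward. Ties are broken in a fixed way.

Let $V_n,R_n$ denote these values after $n$ steps. Under any policy, $V_n$ is a supermartingale converging to $\mathsf{Disc}$, and it is a martingale during greedy play. Similarly, $R_n$ is a submartingale, and it is a martingale during cautious play. A play with $\mathsf{Disc}<\tau$ has $R_n=1$ eventually. Hence the risk of any policy is at most $\liminf\mathbb E R_n$, and the cautious policy attains $R(h)$ from every $h$.

The *loss* of a phase of play is the expected sum of the nonnegative terms $V_n-\mathbb E[V_{n+1}\mid\text{history}]$ over that phase. The total loss of $\sigma$ is $V(h_0)-\mathbb E^\sigma[\mathsf{Disc}]$.

**Constants.** Let $\rho(s)=\max_ar(s,a)$. Let $\mu$ and $\mu+\kappa$ be the least and greatest averages of $\rho$ over a cycle of the transition graph. In Sections 3 and 4 the POMDP is $(k,p)$-mixing, and *constants depend only on $k$, $p$ and $\kappa$*. The positive constants $c,C$ may change from line to line. Lemmas 3–6 assume that $\kappa>0$ and that $H$ exceeds a suitable constant. The other cases are treated in the proof of Theorem 1.

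## 3 Relationship between Risk and Expectation

We first compare histories of equal length.

**Lemma 1.** *There are constants $D,K\ge1$ such that for all histories $h,h'$ of length $n$:*

*(a) $|U(h)-U(h')|\le Dw_n$, and $|V(hao)-V(h)|\le Dw_n$ for every history $hao$.*

*(b) $R(h)\le KR(h')$ if $h,h'$ have the same support and $x(h)\ge x(h')$.*

*(c) $R(h)\le KR(h')$ if $V(h)\ge V(h')+Dw_n$.*

By (a) and the maximal form of Azuma's inequality, under any policy started at a history $h$ of length $n$, and for $1\le t\le\infty$,
$$\mathbb P\Big(\sup_{i\le t}V_{n+i}-V(h)\ge z\gamma^n\Big)\le\exp\Big(-\frac{z^2}{2D^2(t\wedge H)}\Big).\tag{1}$$
Under the greedy policy, the same bound holds for downward deviations. This gives the concentration bound from the introduction.

**Lemma 2.** *For every history $h$ and $\varepsilon\in(0,1/2]$, some deterministic policy started at $h$ has risk at most $R(h)+\varepsilon$ and loss at most $C\sqrt{H\log(1/\varepsilon)}$.*

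To go further, we show that no policy can suppress bad luck. If $g$ extends a history $h$ of length $n$ by $t$ steps, its *surplus* is
$$\mathit{sur}(g)=\gamma^{-n}\Big(x(g)-x(h)-\mu\sum_{i=n}^{n+t-1}w_i\Big).$$

**Lemma 3.** *There are constants $c_0,C_0>0$ such that for every $h$ of length $n$ and every $t\le H$ with $n+t\le N$:*

*(a) Some sequence of $t$ observations possible after $h$ gives surplus at most $C_0$, whatever actions are played.*

*(b) The surplus after $t$ myopic steps is at least $\kappa B/8-C_0$, where $B$ stochastically dominates a binomial variable with parameters $\lfloor t/(k+1)\rfloor$ and $p^{k+1}$.*

*(c) The expected surplus after $t$ greedy steps is at least $c_0t-C_0$.*

**Lemma 4.** *There is a constant $C_1$ with the following property. Let $h$ have length $n$, and let $A\ge1$, $C_1A^2\le m\le H$ and $n+m\le N$. Under every deterministic policy started at $h$, the value $V$ falls to $V(h)-A\sqrt m\,\gamma^n$ or below within $m$ steps with probability at least $e^{-C_1A^2}$.*

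*Proof (sketch).* By Lemma 3, $V$ has a constant chance of a constant drop in every block of constant length. We chain $O(A^2)$ diffusive drops, each of which has probability at least $1/6$. ∎

## 4 Risk-Aware Switching

Cautious play adds no risk but may lose expectation. Greedy play does the opposite. Our policy runs a sequence of *trials* of one kind or the other. It rests on a dichotomy: either greedy play is unlikely to raise $R$ by much, or cautious play makes $R$ fluctuate. A nonnegative martingale that fluctuates tends to become small, so cautious play eventually makes greedy play safe.

Fix a risk level $\ell\in(0,1/(8K)]$ and a time scale $m_0\in[1,H^2]$. Put
$$q_0=\frac1{16K},\qquad j(m)=2+|\log_2(m/m_0)|.$$
A trial starts at a history $h$ of length $n$ with $R(h)<1/(8K)$, and has a parameter $q\in[q_0/H,q_0]$. Put
$$\bar R=\max\{R(h),\ell\},\qquad A(m)=\sqrt{8D^2\log(8j(m)/q)},\qquad t_0=\lceil C_2\log(1/q)\rceil,$$
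where the constant $C_2$ is given by Lemma 5. Differentiation shows that $A(m)\sqrt m$ increases with $m$.

**Switching: The Probe.** The *probe* is the policy that plays myopically for $t_0$ steps from $h$, and greedily afterwards. A history $g$ reached by the probe after $t\ge1$ steps is *typical* if it satisfies both of the following.

- (T1) $V(g)\ge V(h)-\big(Dt_0+A(t\wedge H)\sqrt{t\wedge H}\big)\gamma^n$.
- (T2) If $t_0\le t\le H$ and $n+t\le N$, then $\mathit{sur}(g)\ge C_0+2D+1$.

The history $h$ itself is also called typical.

**Lemma 5.** *For a large enough constant $C_2$, the probe visits only typical histories with probability at least $1-q$.*

**Switching: Trials.** An *alarm at depth $t$* is a history $g^*$, reachable by the probe in $t\ge1$ steps, with two properties. Its parent is typical, and it is the first history on its path from $h$ with $R>4K\bar R$. Whether an alarm exists is determined by $h$ and the model, so no play is needed to find out.

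- If there is no alarm, we run a *greedy trial*. It follows the probe, and ends at the first history where the probe's next action could lead to $R>4K\bar R$. It may never end.
- If there is an alarm, let $t$ be the least depth of one and let $m=t\wedge H$. We run a *cautious trial*. It plays cautiously until $R\ge2\bar R$, which we call a *hit*, or until $m$ steps have passed.

**Lemma 6.** *There is a constant $\Gamma\ge1$ such that:*

1. *If there is no alarm, then $R(h)<\ell$. The greedy trial takes at least one step, ends with probability at most $q$, keeps $R\le4K\ell$ throughout, and has loss at most $C\log H$.*
2. *If there is an alarm, the cautious trial has loss at most $CA(m)\sqrt m\,\gamma^n$, and*
$$\Big(\frac q{8j(m)}\Big)^{\Gamma}\le\mathbb P(\text{hit})\le\frac{R(h)}{2\bar R}.$$

*Proof (sketch).* Without an alarm, the trial can end only at an atypical history. An alarm is a history of high risk whose value is only slightly below $V(h)$. By Lemma 1, all histories of that length with somewhat lower value also have high risk. The cautious policy therefore cannot lose much without a hit, and by Lemma 4 it has a fair chance of one. ∎

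**Switching: The Policy.** Let $\alpha^*<\alpha\le1$ and $\eta=\alpha/\alpha^*-1\in(0,\infty]$. Set
$$\nu=\frac1{2\Gamma},\qquad \ell=\frac{\alpha-\alpha^*}{8K},\qquad \Lambda=\max\Big\{\log(1+\eta^{-\nu}),\frac1H\Big\},\qquad m_0=\frac H\Lambda .$$

> **Algorithm 1.** Start at $h=h_0$.
>
> 1. While $R(h)<1/(8K)$, run one trial from $h$ with $q=q_0\min\{1,(R(h)/\ell)^\nu+1/H\}$, and let $h$ be the history at which it ends.
> 2. Follow the policy of Lemma 2 with $\varepsilon=\min\{1/2,\eta/(32K)\}$.

**Theorem 1.** *There are constants $C,\nu>0$, depending only on $k,p,\kappa$, with the following property. In every $(k,p)$-mixing POMDP with observable rewards, for all $\gamma,N,\tau$ and all $\alpha\in(\alpha^*,1]$,*
$$\mathit{price}(\tau,\alpha)\le C\sqrt{H\log(1+\eta^{-\nu})}+C\log(2H),\qquad\text{where }\eta=\alpha/\alpha^*-1 .$$
*Moreover, a deterministic policy of risk at most $\alpha$ has loss within this bound.*

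*Proof (sketch).* Only greedy trials and Step 2 add risk, and they add little. A cautious trial with $m\le m_0$ is charged to the expected decrease of the concave potential $\log(1+(R/\ell)^\nu)$, at rate $O(\sqrt{m_0})$. The potential starts at $O(\Lambda)$. A trial with $m>m_0$ is charged to the discounted time it uses, at rate $O(1/\sqrt{m_0})$. Both totals are $O(\sqrt{H\Lambda})$. ∎

**Remark 1 (Randomization).** Optimal EOPG policies may need randomization [Chatterjee et al., 2018]. In mixing POMDPs, Theorem 1 also bounds what randomization can gain.

The approximate solutions of Chatterjee et al. [2018] keep $\alpha$ exact and lower the threshold. For this notion we obtain a bound that does not involve $\alpha$ or $\eta$.

**Corollary 1.** *Let $0<\alpha\le1/2$ and $\alpha\ge\alpha^*$. Some deterministic policy satisfies $\mathbb P(\mathsf{Disc}<\tau-C\sqrt H)\le\alpha$ and has expected payoff within $C\sqrt H$ of the unconstrained optimum.*

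## 5 Lower Bounds

For $\xi\in(0,1/6]$, let $\mathcal W_\xi$ be the MDP with states $-1,0,1$, initial state $0$, and reward $(s+1)/2$ in state $s$. The next state depends only on the action:

| action | $-1$ | $0$ | $1$ |
|---|---|---|---|
| timid | $1/8$ | $3/4$ | $1/8$ |
| bold | $1/4-\xi/2$ | $1/2$ | $1/4+\xi/2$ |

This is a variant of the classical choice between low and high variance [McNamara, 1983]. It is $(1,1/8)$-mixing with $\kappa=1$.

We take $\gamma=1$ and $T$ transitions, so that $H=N=T+1$. The payoff is then an affine function of the sum of the $T$ random states, and each timid action loses $\xi/2$. Thresholds can be placed strictly between possible payoffs. The results below therefore also hold for all $\gamma<1$ sufficiently close to $1$.

**Theorem 2.** *There are absolute constants $c,\nu'>0$ such that, for every $\eta>0$ and all sufficiently large $H$, some $\mathcal W_\xi$ and some threshold $\tau$ satisfy*
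$$\mathit{price}(\tau,(1+\eta)\alpha^*)\ge c\sqrt{H\log(1+\eta^{-\nu'})}.$$

*Proof (sketch).* For small $\eta$, we show that the differences of the optimal risk function are log-concave. It follows that early bold steps add a definite amount of risk, so a constant fraction of all steps must be timid. For larger $\eta$, we couple the policy with bold play. ∎

**Example 1.** Take $\xi=1/8$, and let a play fail only if all $T$ random states equal $-1$. Then $\alpha^*=8^{-T}$. Playing timidly until the first random state other than $-1$, and boldly afterwards, attains $\alpha^*$ with loss $O(1)$. Now allow the much larger risk $\alpha=(3/2)^{T/2}\alpha^*$.

*Hidden rewards.* Give all states the same observation. The POMDP is still mixing, and $\alpha^*$ is unchanged. A policy with a random number $B$ of bold actions has risk $\alpha^*\mathbb E[(3/2)^B]\ge\alpha^*(3/2)^{\mathbb EB}$. Thus $\mathbb EB\le T/2$, and the price is at least $T/32$.

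*Markov policies.* Suppose instead that the policy sees only the time and the current state. Let $\pi_n$ be its probability of playing boldly at step $n$ of the failing path. Its risk is $\alpha^*\prod_n(1+\pi_n/2)\ge\alpha^*(3/2)^{\sum\pi_n}$, so $\sum_n(1-\pi_n)\ge T/2$. At each step, the state of the failing path is occupied with probability at least $1/8$. The loss is therefore at least $T/256$.

*Action-dependent supports.* Finally, let the timid action lead surely to state $0$, and let a play fail if the sum of its states is negative. Then $\alpha^*=0$, so $\eta=\infty$ for every $\alpha>0$. Given a first bold action, failure has probability at least $(3/16)^T$. For $\alpha=(3/16)^T/2$, the agent must therefore stay timid throughout with probability at least $1/2$. The price is at least $T/32$.

## 6 Conclusion

In a mixing POMDP with observable rewards, one policy comes within any fixed factor of the least risk while giving up only $O(\sqrt H)$ in expectation. This holds however small the least risk is, and the order is optimal.

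The result is structural. Our policy uses the exact functions $V$ and $R$, our constants are large, and we claim no efficient algorithm. The lower bound uses finite horizons and an MDP that depends on $H$. We leave open whether the price in a fixed mixing POMDP stays bounded as $H\to\infty$ with $\eta$ fixed.

# Technical Appendix

## A Proof of Lemma 1

We begin with three consequences of mixing.

**(F1)** By (M1), the observation sequences possible after $h$, and the supports they lead to, depend only on the support of $h$. They do not depend on the actions played.

**(F2)** Every nonzero entry of a belief $b_h$ is at least $p^k$. For histories shorter than $k$, this follows from (M1). Otherwise $b_h$ is the normalization of $bM$, where $b$ is an earlier belief and $M$ is a product of $k$ matrices with rectangle $I\times J$. The entries of $bM$ on $J$ are at least $p^kb(I)$, and their sum is at most $b(I)$. Consequently, every possible observation has conditional probability at least $\beta=p^{k+1}$.

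**(F3)** Every support reachable from $h$ in $2k$ steps is reachable from any $h'$ in $2k$ steps. Indeed, the last $k$ observations have a rectangle $I\times J$, and the support reached is $J$. By (M2), some $k$ observations lead from $h'$ to a support meeting $I$. Appending the same last $k$ observations gives $J$.

**Proof of part (a).** For beliefs with equal support, let
$$d(b,b')=\log\max_{s,s'}\frac{b(s)b'(s')}{b'(s)b(s')}$$
be Hilbert's distance, with $s,s'$ ranging over the support. Then $b'\ge e^{-d(b,b')}b$. By (F2), the distances that occur are at most $d_0=2k\log(1/p)$.

Birkhoff's theorem [1957] implies that a matrix with all entries in $[p^k,1]$ contracts $d$ by the factor $\theta=(1-p^k)/(1+p^k)$. Deleting coordinates does not increase $d$. Hence, by (M3), any $k$ common actions and observations contract $d$ by $\theta$.

Let $\Delta\le H$ be the supremum of $(U(h)-U(h'))/\gamma^n$ over all $n$ and all $h,h'$ of length $n$. Let $\Delta_i$ be the same supremum over pairs with equal support and belief distance at most $d_i=\theta^id_0$. Such pairs satisfy $U(h')\ge e^{-d_i}U(h)$, so $0\le\Delta_i\le Hd_i\to0$.

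Take such a pair. Play greedily from $h$ for $k$ steps, and use the same responses to observations from $h'$. The two observation sequences can be coupled to agree with probability at least $e^{-d_i}$. When they agree, so do the rewards. Therefore
$$\Delta_i\le e^{-d_i}\Delta_{i+1}+(1-e^{-d_i})(k+\Delta).$$
Equivalently, $k+\Delta-\Delta_i\ge e^{-d_i}(k+\Delta-\Delta_{i+1})$. Iterating gives
$$k+\Delta-\Delta_0\ge e^{-d_0/(1-\theta)}(k+\Delta).\tag{2}$$

For an arbitrary pair, play greedily and independently from both histories for $2k$ steps. By (F1)–(F3), the supports then agree with probability at least $\beta^{4k}$. Thus $\Delta\le2k+\beta^{4k}\Delta_0+(1-\beta^{4k})\Delta$, that is, $\Delta-\Delta_0\le2k\beta^{-4k}$. Together with (2), this bounds $\Delta$ by a constant.

Choose a constant $D\ge\Delta+2k$. The first claim follows, since $U=0$ for $n\ge N$. For the second, the values of any two one-step extensions of $h$ differ by at most $(1+\Delta)w_n$, and $V(h)$ is an average of such values.

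**Proof of part (b).** By (F2), $b_h\le p^{-k}b_{h'}$. So any continuation has risk from $h$ at most $p^{-k}$ times its risk from $h'$.

**Proof of part (c).** The hypothesis gives $x(h)\ge x(h')+2kw_n$. Some $2k$-step extension $g$ of $h$ has $R(g)\ge R(h)$. By (F1)–(F3), the cautious policy leads from $h'$, with probability at least $\beta^{2k}$, to a history $g'$ with the same length and support as $g$. Moreover $x(g')\le x(h')+2kw_n\le x(g)$. By the proof of (b),
$$R(h)\le R(g)\le p^{-k}R(g')\le p^{-k}\beta^{-2k}R(h').$$
Take $K=p^{-k}\beta^{-2k}$. ∎

## B Proof of Lemma 2

Let $z=D\sqrt{2H\log(1/\varepsilon)}$. If $V(h)\ge\tau+z$, the greedy policy has no loss, and its risk is at most $\varepsilon$ by (1).

Otherwise, play cautiously until $V\le\tau-z$, and greedily afterwards. At the switch, $R\ge1-\varepsilon$ by (1), so the switch adds at most $\varepsilon$ to the risk. Up to and including the switch, $V$ stays at or above $V(h)-2z-D$. The loss is therefore at most $2z+D$. ∎

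## C Proof of Lemma 3

By (M1) and (M2), $|S|\le p^{-k}$. Give each edge $(s,s')$ the weight $\rho(s)-\mu$. No cycle has negative weight. The shortest-path distances $f$ from a fixed state therefore satisfy $|f|\le|S|$ and
$$e(s,s'):=\rho(s)-\mu+f(s)-f(s')\ge0$$
on every edge. We have $e=0$ on a cycle of least average, and $e\ge\kappa$ on some edge. Since the weights $w_i$ are nonincreasing, summation by parts gives, along every path,
$$\Big|\sum_{i=n}^{n+t-1}w_i\big(\rho(s_i)-\mu-e(s_i,s_{i+1})\big)\Big|\le2|S|w_n.\tag{3}$$

(a) From a state in the support of $h$, walk to a cycle of least average in $k$ steps and then follow that cycle. Take observations that this path can emit. Since rewards are observable, the reward at step $i$ is at most $\rho(s_i)$, whatever the actions. Now apply (3).

(b) In each block of $k+1$ steps, a fixed edge with $e\ge\kappa$ is traversed with conditional probability at least $p^{k+1}$. The myopic policy earns $\rho(s_i)$ at each step, and $w_i\ge\gamma^n/8$ for $n\le i<n+t$. Apply (3).

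(c) The expectation of $V_{n+t}$ under the greedy policy is at least that under the myopic policy. By Lemma 1(a), the greedy expected surplus is at least the myopic one minus $D$. Now use (b), enlarging $C_0$ if necessary. ∎

## D Proof of Lemma 4

Start at any history of length $n'$, and let $L\le H$ with $n'+L\le N$. The current value is the average of $V_{n'+L}$ under greedy play. By Lemma 3(a,c) and Lemma 1(a), the $L$ observations from Lemma 3(a) lower $V$ by at least $(c_0L-2C_0-D)\gamma^{n'}$. Fix a constant integer $L$ with $c_0L-2C_0-D\ge8$.

For $iL\le m$, put $Z_i=(V_{n+iL}-V(h))/\gamma^n$. This is a supermartingale with increments bounded by $DL$. Since $\gamma^m\ge1/8$, each increment is at most $-1$ with conditional probability at least $v=\beta^L$.

Let $z\ge DL$ and $I=\lceil96z^2/v\rceil\le97z^2/v$. We claim that, from any point with $I$ blocks remaining, $Z$ drops by $z$ within $I$ blocks with conditional probability at least $1/6$.

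Shift $Z$ to start at $0$. Stop it when it leaves $(-z,z)$ or after $I$ blocks, and call this time $\vartheta$. Then $|Z_\vartheta|\le2z$. Before $\vartheta$, the process $(2z-Z_i)^2$ has conditional drift at least $v$. Hence $v\,\mathbb E\vartheta\le16z^2$, and the probability of not leaving the interval is at most $1/6$. Markov's inequality for $Z_\vartheta+2z$ gives $\mathbb P(Z_\vartheta\ge z)\le2/3$. This proves the claim.

Now take $J=\lceil97LA^2/v\rceil$ and $z=A\sqrt m/J$. If $C_1$ is large, then $m\ge C_1A^2$ implies $z\ge DL$. Also $JIL\le97LA^2m/(vJ)\le m$. So $J$ successive drops by $z$ occur within $m$ steps with probability at least $6^{-J}$. This is at least $e^{-C_1A^2}$ for large $C_1$. ∎

## E Proof of Lemma 5

**Condition (T1).** The myopic steps lower $V$ by at most $Dt_0\gamma^n$. Afterwards $V$ is a martingale. For $i\in\mathbb Z$, consider the times $t$ with $m=t\wedge H\in(2^{i-1}m_0,2^im_0]$. For these times $j(m)\ge|i|+1$, so
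$$A(m)^2m\ge4D^2\,2^im_0\log\big(8(|i|+1)/q\big).$$
By (1), condition (T1) fails at one of them with probability at most $\big(q/(8(|i|+1))\big)^2$. The sum over $i$ is less than $q/2$.

**Condition (T2).** Fix $t$ with $t_0\le t\le H$ and $n+t\le N$. Apply Lemma 3(b) to the first $t_0$ steps and Lemma 3(c) to the rest. By Lemma 1(a), the surplus after $t$ steps is at least
$$\frac\kappa8B+\frac{c_0}8(t-t_0)+\frac{V_{n+t}-V_{n+t_0}}{\gamma^n}-C .$$
Here $B$ dominates a binomial variable with at most $t$ trials and mean at least $ct_0-1$. The third term is a sum of at most $t$ martingale differences bounded by $D$.

By the inequalities of Hoeffding and Azuma, the surplus is at least $ct-C$, except with probability at most $2e^{-ct}$. These constants do not depend on $C_2$. Since $\log(1/q)\ge1$, a large $C_2$ gives both $ct_0-C\ge C_0+2D+1$ and $\sum_{t\ge t_0}2e^{-ct}\le q/2$. ∎

## F Proof of Lemma 6

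**Proof of part (1).** By construction, $R\le4K\bar R\le1/2$ throughout the trial. If the trial ended at a typical history, a child of that history would be an alarm. So the trial takes at least one step, and by Lemma 5 it ends with probability at most $q$. Only its myopic steps incur loss, for a total of at most $Dt_0\le C\log H$.

A play on which the trial never ends does not fail, since $R$ never equals $1$ on it. Following the trial by cautious play therefore shows that $R(h)\le q\cdot4K\bar R\le\bar R/4$. As $\ell>0$, this forces $R(h)<\ell=\bar R$.

**Proof of part (2).** Let $g^*$ be an alarm at depth $t$, and write $A=A(m)\ge1$. Since $R$ is constant from time $N$ on, $n+t\le N$.

The parent of $g^*$ satisfies (T1), and $t_0\le CA^2$. Hence $V(h)-V(g^*)\le(CA^2+A\sqrt m)\gamma^n$. By Lemma 1(a), this difference is also at most $Dm\gamma^n$. Since $\min\{A^2,m\}\le A\sqrt m$, there is a constant $C_3$ with
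$$V(g^*)\ge V(h)-C_3A\sqrt m\,\gamma^n.$$

Put $C_4=C_3+3D$. We claim that every $g$ extending $h$ by at most $m$ steps satisfies
$$V(g)\le V(h)-C_4A\sqrt m\,\gamma^n\quad\Longrightarrow\quad R(g)\ge2\bar R.\tag{4}$$
To see this, play cautiously from $g$ until time $n+t$. By (1), $V$ rises by at most $2D\sqrt m\,\gamma^n$ with probability at least $1/2$. In that case it ends at or below $V(g^*)-D\gamma^n$, and Lemma 1(c) gives $R_{n+t}\ge R(g^*)/K>4\bar R$. Since $R$ is a martingale during cautious play, (4) follows.

By (4), $V$ falls by at most $(C_4A\sqrt m+D)\gamma^n$ during the trial. This bounds the loss. The upper bound on $\mathbb P(\text{hit})$ follows from optional stopping. For the lower bound we distinguish three cases.

*Case 1: $m\ge C_1(C_4A)^2$.* Lemma 4 and (4) give $\mathbb P(\text{hit})\ge e^{-CA^2}$.

Otherwise $m\le CA^2$. Since $q\ge q_0/H$ and $m_0\in[1,H^2]$, we have $A^2\le C\log H$. As $H$ is large, it follows that $m<H$ and $t=m$.

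*Case 2: $m<C_1(C_4A)^2$ and $t\le t_0$.* With probability at least $\beta^t$, cautious play produces the observations of $g^*$. The resulting history $g$ has the same support as $g^*$. Since $g^*$ was played myopically, $x(g)\le x(g^*)$. Lemma 1(b) gives $R(g)>4\bar R$.

*Case 3: $m<C_1(C_4A)^2$ and $t>t_0$.* Condition (T2) for the parent gives $\mathit{sur}(g^*)\ge C_0+2D$. With probability at least $\beta^t$, cautious play produces the observations of Lemma 3(a). The resulting history $g$ satisfies $V(g)\le V(g^*)-D\gamma^n$ by Lemma 1(a). Lemma 1(c) gives $R(g)>4\bar R$.

In Cases 2 and 3, a hit thus has probability at least $\beta^m\ge e^{-CA^2}$. By the definition of $A$, in all cases $\mathbb P(\text{hit})\ge(q/(8j(m)))^\Gamma$ for a constant $\Gamma\ge1$. ∎

## G Proof of Theorem 1

**Degenerate cases.** The cautious policy has risk $\alpha^*$ and loss at most $H$. This suffices if $H$ is below a constant or if $\Lambda>H$.

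Suppose that $\kappa=0$. Then $e=0$ on every edge. By (3), every play through a history $h$ has payoff at most $V(h)+4|S|$, and the myopic policy surely earns at least $V(h_0)-4|S|$. If $\tau\le V(h_0)-4|S|$, use the myopic policy. Otherwise, play cautiously until $R=1$ and greedily afterwards. This has risk $\alpha^*$. While $R<1$, we have $V\ge\tau-4|S|\ge V(h_0)-8|S|$, so the loss is at most $8|S|+D$.

In the remaining case $m_0\in[1,H^2]$, and we use Algorithm 1, which is deterministic. Each greedy trial ends with probability at most $1/2$, so the expected number of greedy trials is at most $2$. Let $X$ be the event that Step 2 is reached, and let $R_X$ be the value of $R$ at that moment.

**The risk.** Record $R$ at the start of each trial. Freeze the record at $R_X$ when Step 2 is reached, and set it to $0$ after a trial that never ends. A cautious trial preserves the expectation of the record. A greedy trial increases it by at most $q\cdot4K\ell\le\ell/4$. Hence
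$$\mathbb E[R_X\mathbf 1_X]\le\alpha^*+\ell/2,\qquad\mathbb P(X)\le8K(\alpha^*+\ell/2).$$

A failing play has $R_n=1$ eventually. It cannot stay in one trial forever, and every trial takes at least one step, so it reaches Step 2. By Lemma 2 and the choice of $\ell$ and $\varepsilon$, the risk is at most
$$\alpha^*+\frac\ell2+8K\varepsilon\alpha^*+4K\varepsilon\ell\ \le\ \alpha^*+\frac34(\alpha-\alpha^*)\ \le\ \alpha .$$

**The potential.** Let $\varphi(R)=\log(1+(R/\ell)^\nu)$. This function is increasing and concave, with $\varphi(0)=0$ and
$$\varphi(\alpha^*)=\log\big(1+(8K/\eta)^\nu\big)\le8K\Lambda .$$
Consider a trial from a history $h$ of length $n$. Write $R=R(h)$ and $u=(R/\ell)^\nu$, and let $R'$ be the next recorded value.

*Greedy trial.* Here $u<1$, so $\varphi(R)\ge u/2$. Therefore
$$\mathbb E\varphi(R')\le q\log(1+4K)\le\frac{u+1/H}4\le\varphi(R)+\frac1H.\tag{5}$$

*Cautious trial.* Write $j=j(m)$. Since a hit has positive probability, $u>0$. If $u<1$, then $q\ge q_0u$, and Lemma 6 gives
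$$\Big(\frac{q_0u}{8j}\Big)^\Gamma\le\mathbb P(\text{hit})\le\frac R\ell=u^{2\Gamma}.$$
In all cases, then, $\min\{u,1\}\ge q_0/(8j)$. Consequently
$$q\ge\frac{q_0^2}{8j},\qquad A(m)\le Cj,\qquad\mathbb P(\text{hit})\ge\Big(\frac{q_0}{8j}\Big)^{2\Gamma}.$$

The gap between $\varphi$ and its tangent at $R$ is nonnegative, and it increases to the right of $R$. At $2R$ it equals
$$R\varphi'(R)-\varphi(2R)+\varphi(R)\ \ge\ \big(\nu-(2^\nu-1)\big)\frac u{1+u}\ \ge\ \frac\nu6\cdot\frac u{1+u},$$
where we used $\nu\le1/2$. Since $\mathbb ER'=R$, and $R'\ge2R$ on a hit,
$$\varphi(R)-\mathbb E\varphi(R')\ge c\,j^{-2\Gamma-1}.\tag{6}$$

Call the left side of (6) the *progress* of the trial. Summing over all trials and using (5), we obtain
$$\mathbb E[\text{total progress}]+\mathbb E[\varphi(R_X)\mathbf 1_X]\le\varphi(\alpha^*)+\frac2H\le C\Lambda.\tag{7}$$

**The loss.** By Lemma 6, a cautious trial has loss at most $Cj\sqrt m\,\gamma^n$. There are four contributions.

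1. *Cautious trials with $m\le m_0$.* Here $\sqrt m=2^{1-j/2}\sqrt{m_0}$. Since $j^{2\Gamma+2}2^{-j/2}$ is bounded, (6) shows that the loss is at most $C\sqrt{m_0}$ times the progress. By (7), these trials contribute at most $C\sqrt{m_0}\,\Lambda=C\sqrt{H\Lambda}$.

2. *Cautious trials with $m>m_0$.* Here $j\le C\sqrt{m/m_0}$, so the loss is at most $C\gamma^nm/\sqrt{m_0}$. With probability at least $1/2$, there is no hit and the trial takes $m$ steps, each of weight at least $\gamma^n/8$. The loss is therefore at most $C/\sqrt{m_0}$ times the expected total weight of the trial's steps. As $\sum_iw_i\le H$, these trials contribute at most $CH/\sqrt{m_0}=C\sqrt{H\Lambda}$.

3. *Greedy trials.* Their expected number is at most $2$, so they contribute at most $C\log H$.

4. *Step 2.* Since $R_X\ge1/(8K)\ge\ell$, we have $\varphi(R_X)\ge\log2$. By (7), $\mathbb P(X)\le\min\{1,C\Lambda\}$. Also $\log(1/\varepsilon)\le C(1+\Lambda)$. By Lemma 2, the contribution is at most $C\min\{1,\Lambda\}\sqrt{H(1+\Lambda)}\le C\sqrt{H\Lambda}$.

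Finally, $\sqrt{H\Lambda}\le\sqrt{H\log(1+\eta^{-\nu})}+1$. ∎

## H Proof of Corollary 1

Let $z=2D\sqrt H$ and $\tau'=\tau-2z-D$. By (1), $V(h)\le\tau-z$ implies $R(h)\ge1-e^{-2}$. Since $\alpha^*\le1/2$, we have $V(h_0)>\tau-z$.

Play cautiously for the threshold $\tau$ until $V\le\tau-z$, and greedily afterwards. The switch has probability at most $\alpha/(1-e^{-2})$. Without it, the payoff is at least $\tau-z$. After it, the payoff falls below $\tau'$ with conditional probability at most $e^{-2}$. So the least risk for the threshold $\tau'$ is at most $\alpha/2$. Apply Theorem 1 to $(\tau',\alpha)$, for which $\eta\ge1$. ∎

## I Proof of Theorem 2

We view a play as a walk with steps in $\{-1,0,1\}$. It starts at $z_0=\lceil y\sqrt T\rceil$ and fails if its position after $T$ steps is negative. The parameter $y$ depends only on $\eta$, and $T$ is large in terms of $y$. All constants here are absolute.

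Let $F_t(z)$ be the least risk from position $z$ with $t$ steps left, and let $d_t(z)=F_t(z-1)-F_t(z)$. Let $a^-,a^+\le1/3$ be the probabilities of a downward and an upward step under action $a$. Then
$$F_{t+1}(z)=F_t(z)+\min_a\big(a^-d_t(z)-a^+d_t(z+1)\big).\tag{8}$$

**Lemma 7.** *The sequence $d_t$ is positive exactly on $[-t,t]$, and $d_t(z+1)/d_t(z)$ is nonincreasing there.*

*Proof.* If $a_z$ is a minimizer in (8), then
$$d_{t+1}(z)=a_{z-1}^-d_t(z-1)+(1-a_{z-1}^+-a_z^-)d_t(z)+a_z^+d_t(z+1).$$
All three coefficients are positive, and $d_0$ is the indicator of $0$. This proves the first claim.

For the second, replace $d_0$ by the probability distribution proportional to $\varepsilon^{|z|}$, and $F_0$ by its tail. All $d_t$ are then positive everywhere. The recursion (8) is continuous in the supremum norm, so it suffices to treat this case and let $\varepsilon\to0$.

Put $r_z=d_t(z+1)/d_t(z)$ and $\psi(r)=\min_a(a^--a^+r)$. The ratios at time $t+1$ are
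$$r'_z=\frac{r_z+\psi(r_z)-r_z\psi(r_{z+1})}{1+\psi(r_{z-1})/r_{z-1}-\psi(r_z)}.$$
Where action $a$ attains $\psi(r_z)$, this equals $(a^-+Pr_z)/(Q+a^+r_z)$, with
$$P=1-a^+-\psi(r_{z+1})\ge\tfrac13,\qquad Q=1-a^-+\psi(r_{z-1})/r_{z-1}\ge\tfrac13 .$$
Since $PQ\ge a^+a^-$, the ratio $r'_z$ is nondecreasing in $r_z$. Since $\psi(r)$ and $\psi(r)/r$ are decreasing, it is also nondecreasing in $r_{z+1}$ and $r_{z-1}$. So if $(r_z)$ is nonincreasing in $z$, then so is $(r'_z)$. The claim follows by induction on $t$. ∎

**Small $\eta$.** Let $y\ge100$, $\theta=y/\sqrt T$ and $\xi=\theta/800$. Put $z_1=\lceil\xi T+2\sqrt T\rceil$, so that $z_1\le z_0/20$. Every step has conditional mean in $[0,\xi]$. For $t\le T$, the Azuma–Hoeffding inequality gives
$$F_t(-z_1)\ge1-e^{-2},\qquad F_t(z_1)\le e^{-2},\qquad F_t(\lfloor z_0/4\rfloor)\le e^{-y^2/32}.$$

By the first two bounds, some $z'$ with $|z'|\le z_1$ has $d_t(z')\ge1/(4z_1)\ge5/z_0$. By the third, some $z''\in(z_0/4,z_0/2]$ has $d_t(z'')\le5e^{-y^2/32}/z_0$. Since $0<z''-z'\le y\sqrt T$, Lemma 7 gives, for $T/2\le t\le T$ and all $z\ge z_0/2$,
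$$d_t(z+1)\le e^{-\theta/32}d_t(z)\le(1-\theta/50)\,d_t(z).$$
Summing the geometric series yields $F_t(z)\le50\,d_t(z)/\theta$. By (8), a bold action at such a position $z$, with $t$ further steps to follow, increases the conditional expectation of $R$ by at least
$$\Big(\frac18-\frac\xi2\Big)d_t(z)-\Big(\frac18+\frac\xi2\Big)d_t(z+1)\ \ge\ \xi\,d_t(z)\ \ge\ c\,\theta^2F_t(z).\tag{9}$$

Next, $F_t(z)\ge e^{-Cy^2}$ for $T/2\le t\le T$ and $z\le2z_0$. Indeed, up to an additive constant, $2V$ is the position plus $\xi$ times the number of remaining steps. By Lemma 4 with $m=t$ and $A=O(y)$, the cautious walk reaches $-z_1$ with probability at least $e^{-Cy^2}$. From there it fails with probability at least $1-e^{-2}$.

Consider any policy, possibly randomized, of risk at most $(1+\eta)\alpha^*\le\alpha^*+\eta$. Its risk minus $\alpha^*$ is the sum of the expected increments of $R$, and all conditional expected increments are nonnegative. Let $B$ count the bold actions played during the first $\lfloor T/2\rfloor$ steps at positions in $[z_0/2,2z_0]$. By (9),
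$$\eta\ \ge\ c\,\frac{y^2}T\,e^{-Cy^2}\,\mathbb EB .$$

Choose $y^2=c'\log(1/\eta)$ with $c'$ small. For $\eta$ below an absolute constant $\eta_0\in(0,1/2)$, this gives $y\ge100$ and $\mathbb EB\le T/10$. At each step, the position lies in $[z_0/2,2z_0]$ with probability at least $4/5$, again by Azuma–Hoeffding. The expected number of timid actions is therefore at least $T/4$. The loss is at least
$$\xi T/8\ge c\sqrt{T\log(1/\eta)}.\tag{10}$$

**The remaining $\eta$.** Let $\eta\ge\eta_0$ and $\xi=1/\sqrt T$. Let $\bar\Phi$ be the standard normal tail. By the central limit theorem, as $T\to\infty$, the always-timid walk fails with probability tending to $\bar\Phi(2y)$. The always-bold walk ends below $-\sqrt T$ with probability tending to $\pi=\bar\Phi(\sqrt2(y+2))$.

Take $y=C\sqrt{\log(2+\eta)}$ with $C$ large. Then
$$(1+\eta)\bar\Phi(2y)\le\pi/4,\qquad\pi\ge(2+\eta)^{-C'}$$
for an absolute constant $C'$. In particular, $(1+\eta)\alpha^*\le\pi/4+o(1)$.

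Consider a policy with $n_0$ timid actions in expectation. Couple its walk with the always-bold walk, using the same step when it plays boldly and an independent step otherwise. Its final position minus that of the bold walk is at most a centered martingale of variance at most $n_0$. By Chebyshev's inequality, this difference reaches $\sqrt T$ with probability at most $n_0/T$. The risk of the policy is thus at least $\pi-o(1)-n_0/T$.

For large $T$, feasibility therefore requires $n_0\ge\pi T/2$. The loss is at least
$$\tfrac14(2+\eta)^{-C'}\sqrt T.\tag{11}$$
Together, (10) and (11) prove the theorem with $\nu'=2C'$. ∎
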